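# Privacy and Accuracy in Collaborative Medical Prediction Platforms: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Liu and Wang (2025) proposed a medical prediction platform that rounds patients' queries, swaps doctors' answers and discards very small answers before averaging. Their main theorem asserts nearly optimal accuracy together with two privacy bounds. We prove the accuracy bound from a deterministic inequality and a second-moment estimate for a single doctor. The proof covers all five local algorithms, removes the logarithmic factor and drops one hypothesis. The two privacy bounds are false as printed, so we give counterexamples and prove corrected versions. As in the original statement, the accuracy constant is independent of the sample sizes. We show that it must depend on the number of doctors, and we find the sharp dependence when the noise is nondegenerate.

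## 1. Introduction

A collaborative medical prediction platform (CMPP) sends a patient's query to several doctors and combines their answers. Patients want to hide their identities, doctors want to hide their models, and both need an accurate prediction. Lin, Liu and Wang (2025), hereafter LLW, designed a platform for this purpose. With $n$ records in dimension $d$ and an $r$-Hölder regression function, their Theorem 1 bounds its mean squared error by a constant times $n^{-2r/(2r+d)}\log^{2r}n$. The theorem also bounds two measures of disclosure risk.

The difficulty lies in the qualification step, which discards answers close to zero. It makes the set of contributing doctors random and dependent on the noise. Our aim is to prove the theorem without studying the distribution of this set.

### 1.1. Road-map and Our Approach

We distinguish two cases.

- If no answer is discarded, the prediction is a weighted mean of the local estimates, and swapping has no effect on it.
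- If an answer is discarded, some local estimate is almost zero. The true value, all the other estimates and the prediction are then at most a constant times the largest local error, up to $O(1/n)$.

In both cases the local errors control the error of the platform. It remains to bound the error of one doctor, and a single identity does this for all four kernel-type algorithms.

### 1.2. Related Work

On the platform side, the closest work is LLW, and we know of no other proof of their theorem. They rewrite the prediction as one local average with random weights. They estimate these weights through four lemmas and a proposition, using inverse moments of binomial counts and a truncation of the kernels. One lemma and the minimax lower bound are imported. They attribute the bandwidth rule and the qualification step to Liu et al. (2022). Chang, Lin and Wang (2017) obtained optimal integrated rates with a qualification step that depends only on the inputs, and hence not on the noise.

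On the technical side, our tools are classical. The linearization of a kernel ratio goes back to Collomb; see Doukhan and Lang (2009). For uniform order statistics in nearest neighbor analysis, see Biau and Devroye (2015). The lower bound uses Le Cam's two-point method (Tsybakov 2009). Rank swapping is studied by Moore (1996), and bounded swapping is due to Li and Sarkar (2011). Our Theorem 2 has the same form as the bound of Zhang, Duchi and Wainwright (2013) for averaged parametric estimates.

### 1.3. Our Contributions

- *Methodology development:* A deterministic inequality (Lemma 1) replaces the probabilistic analysis of qualification. It holds for arbitrary local algorithms and arbitrary data-dependent swaps.
- *Theoretical novelty:* Theorem 1 gives the accuracy bound of LLW without the logarithm and without assuming that some doctor qualifies. Their theorem cannot be proved word for word, because both privacy inequalities need correction. Section 4 lists the differences, and Section 5 gives counterexamples. Theorem 2 is a supplement that lets the number of doctors grow.
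- *Management implication:* The lower swapping bound and the number of doctors should have opposite parity. Optimal accuracy at the patient's original query requires about twice the tree depth proposed by LLW.

### 1.4. Organization

Sections 2 and 3 describe the privacy mechanisms and the platform. Section 4 states the theorems, Section 5 gives the examples, and Section 6 concludes. Appendix A contains the whole proof of Theorem 1, and Appendix B proves Theorem 2.

## 2. Privacy Issues of CMPP

The mechanisms and risk measures below are those of LLW. We write both measures as fractions rather than percentages.

### 2.1. Privacy Preservation against Attribute Attacks

Queries lie in $\mathbb I^d=[a,b]^d$, and at least one coordinate is designated a quasi-identifier. Tree-based quasi-microaggregation (TQMA) of depth $k$ cuts $[a,b]$ into $2^k$ equal intervals and moves each quasi-identifier to the midpoint of its interval. Write $Q_kx$ for the rounded query.

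**Definition 1 (correct orientation).** For queries $x_1^*,\dots,x_N^*$ and $\mu\ge0$, $CO$ is the fraction of indices $i$ with $\|x_i^*-Q_kx_i^*\|\le2\mu$.

Throughout, densities of inputs are taken with respect to the uniform probability on $\mathbb I^d$.

**Proposition 1.** *If each query has density at most $p_{\max}$, then $E[CO]\le 2^{k+2}\mu p_{\max}/(b-a)$.*

### 2.2. Privacy Preservation against Model Extraction Attacks

Bounded swapping and threshold decryption (BSTD) acts on the answers $a_1,\dots,a_m$ of $m$ doctors. Its parameters are integers $p=p_{\rm lower}$ and $p'=p_{\rm upper}$ with $p<p'<m$. The decryption step does not change any value.

The swapping step (LLW, Algorithm 2) ranks the answers and runs through the ranks in order. It pairs the first unpaired rank with a uniformly chosen unpaired rank at distance in $[p,p']$, and it stops when no such choice exists. Paired answers are exchanged, giving $b_1,\dots,b_m$.

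**Definition 2 (record linkage).** Record $j$ is *linked* if $|b_j-a_j|$ is at most the second smallest of the $m$ numbers $|b_j-a_i|$. The fraction of linked records is $RL$.

Set $p^*=p-1$ if $m-p$ is odd, and $p^*=p$ otherwise. Let $\tau$ be the number of answers that are tied with another answer.

**Proposition 2.** *If $p\ge2$, every outcome of BSTD satisfies $RL\le(p^*+\tau)/m$.*

## 3. TQMA-BSTD-based Distributed Learning Framework

### 3.1. Problem Formulation

Doctor $j$ holds a sample $D_j=\{(x_{i,j},y_{i,j})\}_{i=1}^{n_j}$ with $n_j\ge2$. Put $n=\sum_jn_j$ and $w_j=n_j/n$. All $n$ pairs are independent, the inputs have law $\rho$, and

$$
y_{i,j}=f(x_{i,j})+\epsilon_{i,j},\qquad E[\epsilon_{i,j}\mid x_{i,j}]=0,\qquad |f|,\ |y_{i,j}|,\ |\epsilon_{i,j}|\le M .
$$

The noise need not be identically distributed. The worst-case error of a statistic $T$ at a target point $u$ is

$$
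\mathcal U(T,u)=\sup E\,(T-f(u))^2 .
$$

The supremum runs over the noise laws above and over the $f$ and $\rho$ of Assumption 2 below.

### 3.2. One-shot Distributed Learning Framework

Given a query $x$, the doctors receive $z=Q_kx$. Doctor $j$ changes a bandwidth $h_j\in(0,1)$ to $\hat h_j=h_j^{\log n/\log n_j}$, computes a local estimate $F_j$ of $f(z)$, and submits $a_j=w_jF_j$. BSTD returns $b_j=a_{\pi(j)}$ for a permutation $\pi$. The active set and the prediction are

$$
A=\{j:|b_j|\ge w_j/n\},\qquad
\tilde f=\frac{\sum_{j\in A}w_{\pi(j)}F_{\pi(j)}}{\sum_{j\in A}w_j}. \tag{1}
$$

As in LLW, $0/0=0$.

## 4. Theoretical Verifications

Fix $\kappa\ge1$, which quantifies all the comparability conditions.

**Assumption 1.** Each doctor uses one of five algorithms, and the choice may differ between doctors. Four have the form $F_j=\sum_iK(x_{i,j})y_{i,j}/\sum_iK(x_{i,j})$, where $K(v)$ is

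$$
e^{-\|v-z\|^2/\hat h_j^2},\qquad e^{-\|v-z\|/\hat h_j},\qquad (1-\|v-z\|^2/\hat h_j^2)_+,
$$

or the indicator of the partition cell containing $z$. This cell has diameter at most $\kappa\hat h_j$ and volume at least $\hat h_j^d/\kappa$. The fifth algorithm (KNN) averages the responses at the $q_j\le n_j$ inputs nearest to $z$, where $q_j$ is within a factor $\kappa$ of $\lceil n_j\hat h_j^d\rceil$.

**Assumption 2.** For some $0<r\le1$ and $c_0>0$, we have $|f(v)-f(v')|\le c_0\|v-v'\|^r$. The law $\rho$ has support $\mathbb I^d$, with density between $p_{\min}>0$ and $p_{\max}$.

These are the assumptions of LLW, with the cell size, the number of neighbors and the support made explicit.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that $n_i\le\kappa n_j$ for all $i,j$, and that $h_j$ is within a factor $\kappa$ of $n_j^{-1/(2r+d)}$.*

*(i) For every query $x$, every depth $k$ and $u=Q_kx$,*

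$$
C_1n^{-\frac{2r}{2r+d}}\le\inf_T\mathcal U(T,u)\le\mathcal U(\tilde f,u)\le C_2n^{-\frac{2r}{2r+d}}. \tag{2}
$$

*The first inequality holds at every $u\in\mathbb I^d$. The whole chain also holds at $u=x$ if $k\ge\frac{\log_2n}{2r+d}-1$. Here $C_2=Cm^2$, and $C_1,C>0$ depend only on $d,r,c_0,M,b-a,p_{\min},p_{\max}$ and $\kappa$.*

*(ii) If the queries have law $\rho$ and $p\ge2$, then*

$$
E[CO]\le\frac{2^{k+2}\mu p_{\max}}{b-a},\qquad RL\le\frac{p^*+\tau}{m}\quad\text{for each query}.
$$

The statement compares with Theorem 1 of LLW as follows.

1. **Rate.** The factor $\log^{2r}n$ is removed, including for the Gaussian and Laplace kernels.
2. **Activity.** LLW assume that $|F_j|\ge1/n$ for some $j$. We do not need this. In particular, our upper bound holds for the error restricted to that event.
3. **Target.** By their definition of $\mathcal U$, the printed upper bound concerns $f(Q_kx)$, and we prove it for every $k$. Their proof also compares the prediction with $f(x)$, for which their condition $k\ge\frac{\log_2n}{4r+2d}-1$ is insufficient (Example 3). They take the infimum at $x$, whereas we keep one target throughout (2). The infimum has the same order at every point.
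4. **Constants.** As they state, $C_1$ and $C_2$ are independent of the sizes $n_j$. The stronger claim that $C_2$ is also independent of $m$ is false, even with the logarithm (Example 4).
5. **CO.** Their bound omits the expectation and a factor 100 in the conversion to percent. Both are needed (Example 1).
6. **RL.** Their bound is $(p-1)/m$. We recover it when the answers are distinct and $m-p$ is odd, a parity condition met by their choice $m=20$, $p=3$. Neither condition can be dropped (Example 2).

When the noise is nondegenerate, the dependence on $m$ is much milder.

**Theorem 2.** *In the setting of Theorem 1, suppose also that $\operatorname{Var}(y_{i,j}\mid x_{i,j})\ge\sigma^2>0$ for all $i,j$. Then*

$$
E\,(\tilde f-f(Q_kx))^2\le C\Big(n^{-\frac{2r}{2r+d}}+m^2n^{-\frac{4r}{2r+d}}\Big),
$$

*where $C$ may also depend on $\sigma$, but not on $m$ or the $n_j$.*

The optimal rate thus holds uniformly for $m\le n^{r/(2r+d)}$. Example 4(b) shows that the order of this range is sharp.

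## 5. Verifications by Examples

**Example 1 (CO).** Let $d=1$, let $\rho$ be uniform with $p_{\max}=1$, and suppose $\beta=2^{k+2}\mu/(b-a)\in(0,1)$. Then $E[CO]=\beta$, which is $100\beta\%$ rather than the printed $\beta\%$. For $N=1$ we have $CO=1$ with probability $\beta$, so the bound does not hold almost surely.

**Example 2 (RL).** Take distinct answers, $m=p+2$ and $p'=p+1$. With probability $1/2$, rank $1$ is paired with rank $m$. The other $p$ ranks are then too close to be paired, so $RL=p/m$. If instead all answers coincide, then $RL=1$. This happens with KNN, equal sample sizes, constant $f$ and no noise.

In the remaining examples $\rho$ is uniform, all doctors use KNN, $n$ is large and $h=n^{-1/(2r+d)}$.

**Example 3 (tree depth).** Fix $m$, and take the least integer $k\ge\frac{\log_2n}{4r+2d}-1$. If a quasi-identifier of $x$ equals $a$, then $\|x-z\|\ge(b-a)\sqrt h/2$. Let $f(v)=M/2+\gamma\|v-z\|^r$ with a small fixed $\gamma>0$, and let the noise vanish. All doctors are active. Now $|f(x)-f(z)|\ge ch^{r/2}$, while $E(\tilde f-f(z))^2=O(h^{2r})$ by Theorem 1. Hence $E(\tilde f-f(x))^2\ge c'h^r$, which is of larger order than $h^{2r}\log^{2r}n$.

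**Example 4 (number of doctors).** Let $n_j=n/m$ and $h_j=n_j^{-1/(2r+d)}$, so that $\hat h_j=h$. Suppose $\lambda=n_jh^d=1/(mh^{2r})\ge1$. Put $t=\lfloor\sqrt\lambda\rfloor$, $\sigma=M/2$ and $q_j=t^2$, which is allowed with $\kappa=4$. In both cases below, every $F_j$ is an integer multiple of $\sigma/t^2\ge1/n$. So $\tilde f$ is the mean of the nonzero $F_j$.

(a) Let $f=0$. Give doctor 1 symmetric noise $\pm\sigma$, and give the others no noise. Then $\tilde f=F_1$, and the mean squared error is $\sigma^2/t^2\ge\sigma^2mh^{2r}$. Thus $C_2$ must grow at least linearly in $m$, and Theorem 2 fails without its variance condition.

(b) Let $f=\sigma/t$, and give all doctors symmetric noise $\pm\sigma$. By symmetry and Stirling's formula,

$$
\delta:=P(F_j=0)=2^{-t^2}\binom{t^2}{(t^2-t)/2}\in[c/t,\,1/2].
$$

The set $\{j:F_j\ne0\}$ is nonempty with probability at least $1/2$. Given any nonempty value of this set, $\tilde f$ has mean $f/(1-\delta)$. The mean squared error is therefore at least $\frac12(\delta\sigma/t)^2\ge c'm^2h^{4r}$, which matches Theorem 2.

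Both lower bounds arise on the event that some doctor is active. They reflect the dependence of the qualification weights on the noise, which the variance estimate in LLW does not account for.

## 6. Conclusions and Extensions

The platform is accurate because it discards an answer only when the true value is within about one local error of zero. This observation is deterministic, so it applies to any local algorithm with a pointwise error bound. One question remains open here. For arbitrary bounded noise, the best constant $C_2$ has order between $m$ and $m^2$, and we have not determined it.

## References

Biau G, Devroye L (2015) *Lectures on the Nearest Neighbor Method* (Springer).

Bikelis A (1966) Estimates of the remainder term in the central limit theorem (in Russian). *Litovsk. Mat. Sb.* 6(3):323–346.

Chang X, Lin SB, Wang Y (2017) Divide and conquer local average regression. *Electron. J. Statist.* 11(1):1326–1350.

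Doukhan P, Lang G (2009) Evaluation for moments of a ratio with application to regression estimation. *Bernoulli* 15(4):1259–1286.

Li XB, Sarkar S (2011) Protecting privacy against record linkage disclosure: A bounded swapping approach for numeric data. *Inform. Systems Res.* 22(4):774–789.

Lin SB, Liu X, Wang Y (2025) Striking the perfect balance: Preserving privacy while boosting utility in collaborative medical prediction platforms. arXiv:2507.11187.

Liu et al. (2022) Cited through Lin, Liu and Wang (2025, Section 3.2); not consulted directly.

Moore RA (1996) Controlled data-swapping techniques for masking public use microdata sets. Report RR96/04, U.S. Bureau of the Census.

Pinelis I (2013) On the nonuniform Berry–Esseen bound. arXiv:1301.2828.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer).

Zhang Y, Duchi JC, Wainwright MJ (2013) Communication-efficient algorithms for statistical optimization. *J. Machine Learn. Res.* 14:3321–3363.

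## Appendix A: Proofs of Theoretical Results

Here $z$ may be any point of $\mathbb I^d$. Put

$$
\theta=f(z),\qquad h=n^{-1/(2r+d)},\qquad \lambda=\frac{nh^d}{m}=\frac1{mh^{2r}}.
$$

Note that $h^{2r}\le1/\lambda$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on the parameters listed in Theorem 1, and not on $m$ or the $n_j$. We write $\|V\|_2=(EV^2)^{1/2}$.

Our first lemma handles swapping and qualification together.

**Lemma 1.** *Let $\Delta=\max_j|F_j-\theta|$. For every permutation $\pi$,*

$$
|\tilde f|\le\kappa\max_j|F_j|,\qquad |\tilde f-\theta|\le3\kappa\Delta+2\kappa^2/n .
$$

**Proof.** The first bound follows from (1) and $w_{\pi(j)}\le\kappa w_j$.

If all doctors are active, then $\tilde f=\sum_jw_jF_j$, so $|\tilde f-\theta|\le\Delta$. If some $j$ is inactive, then $|F_{\pi(j)}|<\kappa/n$, so $|\theta|\le\Delta+\kappa/n$. In that case

$$
|\tilde f-\theta|\le\kappa(|\theta|+\Delta)+|\theta|\le3\kappa\Delta+2\kappa^2/n.\qquad\square
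$$

In particular, $|\tilde f-\theta|\le(\kappa+1)M$. The upper bounds of both theorems are therefore trivial when $\lambda<\kappa$, and we assume $\lambda\ge\kappa$ in proving them. Then $n_j\ge n/(\kappa m)\ge h^{-d}\ge n^{1/3}$, so $\log n/\log n_j\le3$. Consequently,

$$
\kappa^{-3}h\le\hat h_j\le\kappa^3h,\qquad n_jh^d\asymp q_j\asymp\lambda .
$$

Shrinking the cube toward $z$ also shows that

$$
G(t):=\rho\{v:\|v-z\|\le t\}\ge ct^d\qquad(0\le t\le\operatorname{diam}\mathbb I^d). \tag{3}
$$

Our second lemma concerns a single doctor.

**Lemma 2.** *For each of the five algorithms, $E(F_j-\theta)^2\le C/\lambda$.*

**Proof.** Write $(x_i,y_i)$ for the sample of doctor $j$.

Each of the four kernels satisfies $0\le K(v)\le\min\{1,Ce^{-\|v-z\|/\hat h_j}\}$. Each is also at least $1/2$ on a set of $\rho$-measure at least $ch^d$: the cell or, by (3), the ball of radius $\hat h_j/2$. Integration gives

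$$
EK(x_i)\asymp EK(x_i)^2\asymp h^d,\qquad E\big[K(x_i)\|x_i-z\|^r\big]\le Ch^{d+r}. \tag{4}
$$

Put $S=\sum_iK(x_i)$, $\nu=ES$ and $V=\sum_iK(x_i)(y_i-\theta)$. By (4), the Hölder condition and independence,

$$
\nu\asymp\lambda,\qquad|EV|\le C\nu h^r,\qquad\operatorname{Var}S\le\nu,\qquad\operatorname{Var}V\le4M^2\nu. \tag{5}
$$

We have $S(F_j-\theta)=V$, also when $S=0$. Hence

$$
\nu(F_j-\theta)=V-(S-\nu)(F_j-\theta). \tag{6}
$$

Since $|F_j-\theta|\le2M$, this gives $\|F_j-\theta\|_2\le Ch^r+4M/\sqrt\nu\le C/\sqrt\lambda$.

For KNN, let $R$ be the distance from $z$ to the $q_j$th nearest input. As $G$ is continuous, $G(R)$ is the $q_j$th smallest of $n_j$ independent uniform variables. By (3),

$$
ER^{2d}\le C\,E\,G(R)^2=\frac{Cq_j(q_j+1)}{(n_j+1)(n_j+2)}\le Ch^{2d}.
$$

Jensen's inequality gives $ER^{2r}\le Ch^{2r}$. Given the inputs, $F_j$ has mean within $c_0R^r$ of $\theta$ and variance at most $M^2/q_j$. Thus $E(F_j-\theta)^2\le Ch^{2r}+M^2/q_j\le C/\lambda$. $\square$

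**Proof of Proposition 1.** Fix one quasi-identifier. If $\|x-Q_kx\|\le2\mu$, this coordinate lies within $2\mu$ of one of $2^k$ midpoints. That event has uniform probability at most $2^k\cdot4\mu/(b-a)$. Multiply by $p_{\max}$ and average over the queries. $\square$

**Proof of Proposition 2.** Suppose the procedure stops at an unpaired rank $j$. All earlier ranks are paired. Every pair has its smaller rank below $j$, and hence its larger rank below $j+p'$. So $j+p'>m$, since otherwise rank $j+p'$ would be available. Every rank from $j+p$ to $m$ is therefore at an admissible distance from $j$, and must already be paired.

The unpaired ranks thus lie in $\{j,\dots,j+p-1\}$. Their number has the parity of $m$, so it is at most $p^*$.

Now suppose an untied answer $a_i$ is exchanged with $a_l$. As $p\ge2$, a third answer is ranked between them. Both this answer and $a_l$ are strictly closer to $b_i=a_l$ than $a_i$ is, so record $i$ is not linked. Every linked record is therefore unpaired or tied. $\square$

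**Proof of Theorem 1.** Part (ii) follows from the two propositions. The middle inequality in (2) holds by definition.

*Upper bound.* Since $\Delta^2\le\sum_j(F_j-\theta)^2$, Lemmas 1 and 2 give

$$
E(\tilde f-\theta)^2\le Cm/\lambda+C/n^2\le Cm^2h^{2r}.
$$

If $k\ge\frac{\log_2n}{2r+d}-1$, then $\|x-Q_kx\|\le\sqrt d\,(b-a)h$. Hence $|f(x)-f(Q_kx)|\le Ch^r$, and the bound also holds at $u=x$.

*Lower bound.* Fix $u\in\mathbb I^d$ and let $\rho$ be uniform. Take noise independent of the inputs with density $\phi^2$, where $\phi(t)=\sqrt{2/M}\cos(\pi t/M)$ for $|t|\le M/2$ and $\phi=0$ elsewhere. For every shift $s$,

$$
\int\phi(t)\phi(t-s)\,dt=1-\frac12\int\big(\phi(t)-\phi(t-s)\big)^2dt\ge1-\frac{s^2}2\int(\phi')^2=1-\frac{\pi^2s^2}{2M^2}.
$$

Both $f_0=0$ and $f_1(v)=\gamma(h^r-\|v-u\|^r)_+$ are admissible when $0<\gamma\le\min\{c_0,M/2\}$. Moreover, $\int f_1^2\,d\rho\le C\gamma^2h^{2r+d}=C\gamma^2/n$. For a small constant $\gamma$, the corresponding densities $L_0,L_1$ of the data therefore satisfy

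$$
\int\sqrt{L_0L_1}\ge(1-C\gamma^2/n)^n\ge1/2 .
$$

For every statistic $T$, the Cauchy–Schwarz inequality now gives

$$
\frac{\gamma h^r}2\le\int\big(|T-f_0(u)|+|T-f_1(u)|\big)\sqrt{L_0L_1}\le2\sqrt{\mathcal U(T,u)} .
$$

Averaging over any internal randomization of $T$ does not increase its error, so randomized statistics are covered as well. This proves (2) with $C_1=\gamma^2/16$. $\square$

## Appendix B: Proof for a Growing Number of Doctors

This appendix is not needed for Theorem 1. We keep the notation of Appendix A and the reduction to $\lambda\ge\kappa$. Constants may now depend on $\sigma$.

We use the nonuniform Berry–Esseen inequality (Bikelis 1966; see also Pinelis 2013). If $\xi_i$ are independent and centered, with finite third moments and $B^2=\sum_iE\xi_i^2>0$, then

$$
\Big|P\Big(\sum_i\xi_i\le Bt\Big)-\Phi(t)\Big|\le\frac{C_0\sum_iE|\xi_i|^3}{B^3(1+|t|^3)}\qquad(t\in\mathbb R).
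$$

Here $\Phi$ is the standard normal distribution function and $C_0$ is an absolute constant.

Let $Z$ be a sum of independent variables bounded by $M$, with variance $B^2\asymp\lambda$. The centered third absolute moments sum to at most $2MB^2$. Apply the inequality at the two points $(\pm2\kappa-EZ)/B$. Between these points $1+|t|\asymp1+|EZ|/B$, and $\Phi'(t)\le C/(1+|t|)$. We obtain

$$
P(|Z|\le\kappa)\le\frac C{\sqrt\lambda+|EZ|}. \tag{7}
$$

**Lemma 3.** *Let $\delta_j=P(|F_j|<\kappa/n)$ and $\eta=h^r+1/\lambda$. Under the conditions of Theorem 2,*

$$
|EF_j-\theta|\le C\eta,\qquad \delta_j\le C/\sqrt\lambda,\qquad|\theta|\delta_j\le C\eta,\qquad\theta^2\delta_j\le C/\lambda .
$$

**Proof.** The last bound follows from Lemma 2, because $|\theta|\le|F_j-\theta|+\kappa/n$ on the event defining $\delta_j$.

For a kernel, take expectations in (6). By Cauchy–Schwarz, (5) and Lemma 2,

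$$
|EF_j-\theta|\le Ch^r+\|F_j-\theta\|_2/\sqrt\nu\le C\eta .
$$

The sum $Z=SF_j=\sum_iK(x_i)y_i$ has variance $\asymp\lambda$, by (4) and the variance condition. Since $S\le n$, the inequality $|F_j|<\kappa/n$ implies $|Z|\le\kappa$. Also $EZ=\nu\theta+EV$, so $|\theta|\le|EZ|/\nu+Ch^r$. The two middle bounds now follow from (7).

For KNN, the bias is at most $c_0ER^r\le Ch^r$. Condition on the inputs and put $Z=q_jF_j$. Its conditional variance is $\asymp\lambda$, and its conditional mean is within $c_0q_jR^r$ of $q_j\theta$. By (7), the conditional probability of $|F_j|<\kappa/n$ is at most $C/\sqrt\lambda$, and its product with $|\theta|$ is at most $C/\lambda+c_0R^r$. Taking expectations finishes the proof. $\square$

**Proof of Theorem 2.** By Theorem 1 we may assume $m\ge8\kappa$. Put

$$
\bar F=\sum_jw_jF_j,\qquad s=\sum_{j\notin A}w_j,\qquad J=\#\{j:|F_j|<\kappa/n\}.
$$

Each inactive $j$ has $|F_{\pi(j)}|<\kappa/n$, and $w_j\le\kappa/m$. Hence $s\le\kappa J/m$, where $J$ is a sum of independent indicators.

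The discarded answers have total absolute value at most $1/n$, so $|(1-s)\tilde f-\bar F|\le1/n$. On the event $s\le1/2$ this gives

$$
|\tilde f-\theta|\le2\big(|\bar F-\theta|+s|\theta|+1/n\big). \tag{8}
$$

Recall that $1/(m\lambda)=h^{2r}\le\eta^2$, and put $\delta=\max_j\delta_j$. By independence and Lemmas 2 and 3,

$$
E(\bar F-\theta)^2\le C\eta^2+\frac C{m\lambda}\le C\eta^2,\qquad
E[s^2\theta^2]\le\kappa^2\theta^2\Big(\delta^2+\frac\delta m\Big)\le C\eta^2 .
$$

If $s>1/2$, then $J>m/(2\kappa)\ge4$, so $\binom J4\ge(J/4)^4\ge(m/(8\kappa))^4$. Since $E\binom J4\le m^4\delta^4$, Markov's inequality gives

$$
P(s>1/2)\le(8\kappa\delta)^4\le C/\lambda^2 .
$$

On this event we use $|\tilde f-\theta|\le(\kappa+1)M$, and elsewhere we use (8). Altogether,

$$
E(\tilde f-\theta)^2\le C\eta^2\le C\big(h^{2r}+m^2h^{4r}\big).\qquad\square
$$
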